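\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Supp}{Supp}
\begin{document}

\title{Existence of equilibrium in hedonic markets with multidimensional
types: a proof without duality.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ekeland's existence theorem for hedonic markets.
Consumers and producers trade at most one unit of an indivisible good, and are
free to abstain. Types and qualities range over compact sets, the two
populations are arbitrary finite measures, and utilities are continuous and
quasi-linear in price. The proof extends an argument of Galichon, Kominers and
Weber for finite assignment problems: we solve two explicit equations by
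monotone iteration, extract a convergent subsequence, and write down the price.
It involves no optimization over prices or allocations, no separation or
duality theorem, and no measurable selection. Ekeland's results on efficiency
and uniqueness then follow in a few lines. The existence proof also applies to
continuous utilities which are not quasi-linear, provided that they are strictly
monotone in price and take all real values as the price varies.
\end{abstract}

\section{Introduction.}

\subsection{Main results.}

The purpose of this paper is to give an elementary proof that the hedonic
market of Ekeland \cite{Ek} has an equilibrium. That market can be summarized
as follows:

\begin{itemize}
\item An indivisible good is available in a compact range of qualities $z$.

\item Consumer types $x$ and producer types $y$ lie in compact sets, and are
distributed according to finite measures $\mu$ and $\nu$. These may have atoms,
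and their total masses may differ.

\item Trading one unit of quality $z$ at price $p(z)$ gives $u(x,z)-p(z)$ to
the consumer and $p(z)-v(y,z)$ to the producer, with $u$ and $v$ continuous.

\item Each agent either trades one unit, or abstains and gets $0$.
\end{itemize}

The theorem asserts that there is a continuous price, lying between the lowest
ask and the highest bid wherever the former does not exceed the latter, at
which supply meets demand for all qualities at once. We prove it with no
additional assumption.

The idea is to make markets clear first, and to make agents optimize
afterwards. Let $f(x)$ and $g(y)$ be the proportions of consumers of type $x$
and of producers of type $y$ who abstain. Fix an integer $n$, and suppose that
these two types trade quality $z$ with density
\[
f(x)\,g(y)\,e^{n[u(x,z)-v(y,z)]}.
\]
Markets clear, since every trade has a buyer and a seller. The requirement that
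every agent be accounted for expresses $f$ as a decreasing function of $g$, and
$g$ as a decreasing function of $f$, so that successive substitution converges.
Now write $f=e^{-nU}$ and $g=e^{-nV}$. As $n\rightarrow\infty$, the functions
$U$ and $V$ converge along a subsequence to equilibrium utilities, and the price
is given by a formula. Besides basic integration theory, we use only Ascoli's
theorem and the weak compactness of bounded sets of measures.

\subsection{The literature.}

The model goes back to Rosen \cite{Ro}. Our proof is related to two lines of
work.

The first one obtains hedonic equilibria from convex duality. Ekeland \cite{Ek}
minimizes a convex functional over admissible prices. He computes its
subdifferential, by measurable selection and the Hahn-Banach theorem, and then
the normal cone to the constraints. The resulting distributions need not clear
the market, and are corrected in a last step. Carlier and Ekeland \cite{CE} and
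Pass \cite{Pa} apply duality to related models.

The simplest earlier proof we know of is that of Chiappori, McCann and Nesheim
\cite{CMN}, which reduces the question to optimal transportation. It requires
one to (i) balance the two populations with fictitious agents, (ii) prove
Kantorovich's duality theorem, (iii) show that the dual problem has a solution,
(iv) select measurably a best quality for each pair, and (v) insert a price
between two envelopes. Items (ii) and (iii) can be quoted, but they contain the
difficulty. On compact sets, (ii) has a short proof by the Hahn-Banach and Riesz
theorems (see \cite{vN}, Theorem 4.70), and (iii) is obtained by conjugating and
normalizing a minimizing sequence, and then applying Ascoli's theorem. In our
proof, (i) and (iv) disappear, and (ii) and (iii) are replaced by a monotone
iteration and one extraction of a subsequence, which yields the allocation and
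the utilities together. We keep (v), with the truncation by the lowest ask price
which is used in \cite{Ek}.

The second line of work is on logit models of matching. Equations such as ours
for $f$ and $g$ are due to Dagsvik \cite{Da}, who allows for a choice of
contracts, and to Menzel \cite{Me}; see also Choo and Siow \cite{CS}. The
closest work is that of Galichon, Kominers and Weber (\cite{GKW}, Theorems 1
and 2). For \emph{finite} populations, with no qualities or prices, and without
assuming quasi-linearity, they solve these equations by monotone iteration, and
let the noise vanish to obtain a stable assignment. That strategy is theirs.
The equicontinuity estimate which we need is familiar in entropic
transportation. It appears for instance in Nutz and Wiesel \cite{NW}, who
recover Kantorovich potentials in the limit, starting from the existence and
duality theory of the entropic problem. Our contribution is to show that the
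strategy of \cite{GKW} can be run directly on arbitrary distributions of types,
with quality as a third variable of integration, and that it then gives all of
Ekeland's theorem. No result from these papers is assumed below.

\subsection{Structure of the paper}

Section \ref{model} recalls the model. Section \ref{equil} defines equilibrium,
states the results and works out an example. Section \ref{pure} deals with pure
equilibria, and section \ref{nonsep} with utilities which are not quasi-linear.
The proof of existence consists of one lemma, in Appendix \ref{tools}, and three
steps, in Appendix \ref{existence}. The other statements are proved in Appendix
\ref{remaining}.

\section{The model.\label{model}}

\subsection{Standing assumptions.}

The set $X$ of consumer types, the set $Y$ of producer types and the set $Z_{0}$
of qualities are non-empty compact metric spaces. The populations are finite
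non-negative Borel measures, $\mu$ on $X$ and $\nu$ on $Y$. The functions
$u:X\times Z_{0}\rightarrow\mathbb{R}$ and $v:Y\times Z_{0}\rightarrow
\mathbb{R}$ are continuous.

In \cite{Ek} the three sets lie in Euclidean spaces, and $u$ and $v$ are also
differentiable with respect to types. We need this only in section \ref{pure}.

\subsection{Bid and ask prices}

Abstention is represented by two isolated points, $\varnothing_{d}$ for
consumers and $\varnothing_{s}$ for producers. We set $Z=Z_{0}\cup
\{\varnothing_{d},\varnothing_{s}\}$ and:
\[
u(x,\varnothing_{d})=v(y,\varnothing_{s})=0,\qquad u(x,\varnothing_{s})=-1,
\qquad v(y,\varnothing_{d})=1.
\]
The \emph{highest bid} and the \emph{lowest ask} are the continuous functions:
\[
b(z)=\max_{x\in X}u(x,z),\qquad a(z)=\min_{y\in Y}v(y,z).
\]

\begin{definition}
A \emph{price system} is a continuous function $p$ on $Z$ which vanishes at
$\varnothing_{d}$ and $\varnothing_{s}$. It is \emph{admissible} if
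$a(z)\leq p(z)\leq b(z)$ at every $z$ such that $a(z)\leq b(z)$.
\end{definition}

\subsection{Demand and supply}

With a price system $p$ we associate:
\[
p^{\sharp}(x)=\max_{z\in Z}\{u(x,z)-p(z)\},\qquad
p^{\flat}(y)=\min_{z\in Z}\{v(y,z)-p(z)\}.
\]
Thus $p^{\sharp}$ and $-p^{\flat}$ are the indirect utilities. The
\emph{demand} $D(x)$ is the set of points where the maximum is attained, and the
\emph{supply} $S(y)$ is the set of points where the minimum is attained. The
graphs of $D$ and $S$ are closed.

\section{Equilibrium\label{equil}}

\subsection{Definition of equilibrium}

Marginals are denoted by subscripts. An \emph{allocation} is a pair of
non-negative measures, $\alpha$ on $X\times Z$ and $\beta$ on $Y\times Z$, such
that:
\[
\alpha_{X}=\mu,\qquad\beta_{Y}=\nu,\qquad\alpha_{Z}=\beta_{Z}\text{ on }Z_{0}.
\]
The first two conditions assign a decision to every agent, and the third says
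that markets clear. Agents of the same type may take different decisions.

\begin{definition}
An admissible price system $p$ and an allocation $(\alpha,\beta)$ form an
\emph{equilibrium} if $\alpha$ is carried by the graph of $D$ and $\beta$ by the
graph of $S$.
\end{definition}

This is the definition of \cite{Ek}. In terms of conditional probabilities, it
requires that $P_{x}^{\alpha}[D(x)]=1$ for $\mu$-almost every $x$ and
$P_{y}^{\beta}[S(y)]=1$ for $\nu$-almost every $y$.

\subsection{Main results}

The four theorems below are due to Ekeland, and hold under the standing
assumptions. The first is the one for which we give a new proof.

\begin{theorem}
[Existence]\label{thE}The market has an equilibrium $(p,\alpha,\beta)$.
\end{theorem}

To state the others, define total indirect utility and total surplus by:
\[
I(p)=\int_{X}p^{\sharp}d\mu-\int_{Y}p^{\flat}d\nu,\qquad
J(\alpha,\beta)=\int u\,d\alpha-\int v\,d\beta,
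\]
and set $p^{\sharp\sharp}(z)=\max_{x}\{u(x,z)-p^{\sharp}(x)\}$ and
$p^{\flat\flat}(z)=\min_{y}\{v(y,z)-p^{\flat}(y)\}$.

\begin{theorem}
[The set of equilibrium prices]\label{thP}Equilibrium prices form a non-empty
convex set. Together with any $p$, this set contains all admissible price
systems $q$ such that $p^{\sharp\sharp}\leq q\leq p^{\flat\flat}$. In any
equilibrium $(p,\alpha,\beta)$, the equalities $p^{\sharp\sharp}=p=p^{\flat
\flat}$ hold almost everywhere on $Z_{0}$, for the common marginal of $\alpha$
and $\beta$.
\end{theorem}

\begin{theorem}
[Quasi-uniqueness of allocations]\label{thU}If $(p_{1},\alpha^{1},\beta^{1})$
and $(p_{2},\alpha^{2},\beta^{2})$ are equilibria, so is $(p_{1},\alpha
^{2},\beta^{2})$. Hence, for almost all $x$ and $y$, the conditional
probabilities of both allocations are carried by the demand $D_{1}(x)$ and the
supply $S_{1}(y)$ associated with $p_{1}$.
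\end{theorem}

\begin{theorem}
[Efficiency]\label{thW}If $(p,\alpha,\beta)$ is an equilibrium and
$(\alpha^{\prime},\beta^{\prime})$ is any allocation, then
$J(\alpha^{\prime},\beta^{\prime})\leq J(\alpha,\beta)=I(p)$.
\end{theorem}

\subsection{Example: one quality and too many consumers.}

Let $X$, $Y$ and $Z_{0}$ be singletons, with $u=1$, $v=0$, $\mu(X)=2$ and
$\nu(Y)=1$. The proportions $f$ and $g$ of the introduction satisfy:
\[
f+e^{n}fg=1,\qquad g+2e^{n}fg=1.
\]
Hence $f=(1+g)/2$ lies between $1/2$ and $1$, and $1/g$ lies between $1+e^{n}$
and $1+2e^{n}$. As $n\rightarrow\infty$ we find:
\[
U=-\frac{1}{n}\log f\rightarrow0,\qquad V=-\frac{1}{n}\log g\rightarrow1,\qquad
f\rightarrow\frac{1}{2},\qquad g\rightarrow0.
\]
In the limit the price is $u-U=1$, all producers sell, and consumers are
indifferent between buying and abstaining. Exactly half of them abstain. So the
rationing of indifferent agents, which is a separate step in \cite{Ek}, is
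performed by the equations themselves.

\section{Pure equilibrium.\label{pure}}

An equilibrium is \emph{pure} if $D(x)\cap Z_{0}$ and $S(y)\cap Z_{0}$ have at
most one element, for $\mu$-almost every $x$ and $\nu$-almost every $y$. For
completeness we include the criterion of \cite{Ek}.

\begin{theorem}
\label{thS}Let $X$, $Y$ and $Z_{0}$ lie in Euclidean spaces, and let $\mu$ and
$\nu$ have densities. Suppose that $u$ and $v$ are continuous on neighbourhoods
of $X\times Z_{0}$ and $Y\times Z_{0}$, with continuous derivatives $D_{x}u$ and
$D_{y}v$ there, and that $D_{x}u(x,\cdot)$ and $D_{y}v(y,\cdot)$ are injective
on $Z_{0}$ for all $x\in X$ and $y\in Y$. Then all equilibria are pure. In
particular, a pure equilibrium exists.
\end{theorem}

\section{Non-separable utilities and open problems.\label{nonsep}}

Ekeland singles out quasi-linearity as the chief limitation of his method. Our
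proof of existence never adds up utilities over the population, and monotonicity
in price is what it really uses.

Let trading $z$ at price $t$ give utility $\hat{u}(x,z,t)$ to a consumer and
$\pi(y,z,t)$ to a producer. The options $\varnothing_{d}$ and $\varnothing_{s}$
keep their previous utilities, and $D$ and $S$ are again the sets of best
options. Assume that:

\begin{itemize}
\item[(H)] $\hat{u}$ and $\pi$ are continuous, each $\hat{u}(x,z,\cdot)$ is a
decreasing bijection of $\mathbb{R}$, and each $\pi(y,z,\cdot)$ is an increasing
bijection of $\mathbb{R}$.
\end{itemize}

Denote the inverse bijections by $B(x,z,\cdot)$ and $A(y,z,\cdot)$. These are
Rosen's bid and offer functions: they give the price at which an agent reaches a
given utility. Admissibility now refers to $b(z)=\max_{x}B(x,z,0)$ and
$a(z)=\min_{y}A(y,z,0)$.

\begin{theorem}
\label{thN}If $X,Y,Z_{0},\mu,\nu$ are as in the standing assumptions and (H)
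holds, there is an equilibrium.
\end{theorem}

Existence results without quasi-linearity are already available, for stable
matchings \cite{NS}, \cite{GK}, and for quality markets in which producers remain
quasi-linear \cite{CE2}. The interest of Theorem \ref{thN} is that it comes with
the same proof as Theorem \ref{thE}.

We leave two questions aside. Assumption (H) excludes hard budget constraints.
Also, although the iteration is explicit for each $n$, we obtain convergence as
$n\rightarrow\infty$ only along a subsequence, and with no rate.

\appendix

\section{Some notations and a lemma.\label{tools}}

All measures are finite, non-negative Borel measures on compact metric spaces.
The support $\Supp m$ is the smallest closed set which carries $m$. The support
of a product measure is the product of the supports, and a non-negative
continuous function with zero integral vanishes on the support. We write $h^{+}$
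and $h^{-}$ for the positive and negative parts of $h$.

We say that $\rho_{n}\rightarrow\rho$ \emph{weakly} if $\int\varphi\,d\rho
_{n}\rightarrow\int\varphi\,d\rho$ for every continuous $\varphi$. A closed set
which carries all the $\rho_{n}$ then carries $\rho$. We use two classical facts
about a compact metric space $K$:

\begin{itemize}
\item (Ascoli) A uniformly bounded and equicontinuous sequence of functions on
$K$ has a uniformly convergent subsequence.

\item (Helly-Prokhorov) A sequence of measures on $K$ with bounded masses has a
weakly convergent subsequence.
\end{itemize}

The following is a form of Laplace's principle.

\begin{lemma}
\label{laplace}Let $m$ be a measure and $h_{n}$ continuous functions on $K$.
Suppose that, along a sequence of integers $n\rightarrow\infty$, we have
$h_{n}\rightarrow h$ uniformly and $\rho_{n}=e^{-nh_{n}}m\rightarrow\rho$
weakly. Then:
\[
h\geq0\text{ on }\Supp m,\qquad\Supp\rho\subset\Supp m\cap\{h=0\}.
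\]
\end{lemma}

\begin{proof}
Since $t\leq e^{t}$, we have $nh_{n}^{-}\leq e^{-nh_{n}}$ and $nh_{n}
^{+}e^{-nh_{n}}\leq1$. Integrating with respect to $m$ gives:
\[
\int h_{n}^{-}\,dm\leq\frac{\rho_{n}(K)}{n},\qquad
\int h_{n}^{+}\,d\rho_{n}\leq\frac{m(K)}{n}.
\]
In the limit, $\int h^{-}dm=\int h^{+}d\rho=0$. So $h\geq0$ on $\Supp m$ and
$h\leq0$ on $\Supp\rho$. Finally, $\Supp m$ carries every $\rho_{n}$, and
therefore contains $\Supp\rho$.
\end{proof}

\section{Proof of the Existence Theorem\label{existence}}

Let $w(x,y,z)=u(x,z)-v(y,z)$ be the surplus of a trade, defined on $X\times
Y\times Z_{0}$. Fix a probability $\lambda$ with support $Z_{0}$, for instance
$\sum_{k\geq1}2^{-k}\delta_{z_{k}}$, where the sequence $z_{k}$ is dense in
$Z_{0}$.

\subsection{Clearing the market\label{step1}}

Fix an integer $n\geq1$. For Borel functions $U\geq0$ on $X$ and $V\geq0$ on $Y$,
define:
\begin{align*}
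\Phi V(x) &  =\frac{1}{n}\log\Big(1+\iint e^{n[w(x,y,z)-V(y)]}\,d\nu
(y)\,d\lambda(z)\Big),\\
\Psi U(y) &  =\frac{1}{n}\log\Big(1+\iint e^{n[w(x,y,z)-U(x)]}\,d\mu
(x)\,d\lambda(z)\Big).
\end{align*}
The argument of the first logarithm lies between $1$ and $(1+\nu(Y))e^{n\max
|w|}$. When $x$ is replaced by $x^{\prime}$, it changes by a factor of at most
$e^{n\max_{z}|u(x,z)-u(x^{\prime},z)|}$. Hence:
\begin{equation}
\begin{gathered}
0\leq\Phi V\leq\max|w|+\log(1+\nu(Y)),\\
|\Phi V(x)-\Phi V(x^{\prime})|\leq\max_{z\in Z_{0}}|u(x,z)-u(x^{\prime},z)|.
\end{gathered}
\label{bounds}
\end{equation}
The same holds for $\Psi U$, with $\mu$ and $v$ in place of $\nu$ and $u$. These
bounds do not depend on $n$.

Start from $V^{0}=0$, and put $U^{k}=\Phi V^{k}$ and $V^{k+1}=\Psi U^{k}$. We have
$V^{1}\geq V^{0}$, and both $\Phi$ and $\Psi$ reverse order. By induction, $V^{k}$
increases and $U^{k}$ decreases with $k$. Being bounded, they converge pointwise,
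to functions which we call $V_{n}$ and $U_{n}$. By dominated convergence,
$U_{n}=\Phi V_{n}$ and $V_{n}=\Psi U_{n}$. Setting $h_{n}=U_{n}(x)+V_{n}
(y)-w(x,y,z)$, we can write these two equations as:
\begin{equation}
e^{-nU_{n}(x)}+\iint e^{-nh_{n}}d\nu\,d\lambda=1,\qquad
e^{-nV_{n}(y)}+\iint e^{-nh_{n}}d\mu\,d\lambda=1.\label{system}
\end{equation}
Define the distribution of trades, and the distributions of abstaining consumers
and producers, by:
\[
\gamma_{n}=e^{-nh_{n}}\,\mu\otimes\nu\otimes\lambda,\qquad
\mu_{n}=e^{-nU_{n}}\mu,\qquad\nu_{n}=e^{-nV_{n}}\nu.
\]
Then (\ref{system}) says that every agent is accounted for:
\begin{equation}
\mu_{n}+(\gamma_{n})_{X}=\mu,\qquad\nu_{n}+(\gamma_{n})_{Y}=\nu.\label{count}
\end{equation}

\subsection{Passing to the limit\label{step2}}

By (\ref{bounds}), the sequences $U_{n}$ and $V_{n}$ are uniformly bounded and
equicontinuous. By (\ref{count}), the measures $\gamma_{n},\mu_{n},\nu_{n}$ have
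bounded masses. So, along a subsequence, $U_{n}\rightarrow U\geq0$ and
$V_{n}\rightarrow V\geq0$ uniformly, while $\gamma_{n}\rightarrow\gamma$,
$\mu_{n}\rightarrow\bar{\mu}$ and $\nu_{n}\rightarrow\bar{\nu}$ weakly. Testing
(\ref{count}) against continuous functions, we get:
\begin{equation}
\bar{\mu}+\gamma_{X}=\mu,\qquad\bar{\nu}+\gamma_{Y}=\nu.\label{count2}
\end{equation}
Put $X^{\prime}=\Supp\mu$, $Y^{\prime}=\Supp\nu$ and $h=U(x)+V(y)-w(x,y,z)$.
Lemma \ref{laplace}, applied to each of the three sequences of measures, gives:
\begin{gather}
h\geq0\text{ on }X^{\prime}\times Y^{\prime}\times Z_{0},\label{stable}\\
\Supp\gamma\subset(X^{\prime}\times Y^{\prime}\times Z_{0})\cap\{h=0\},
\label{trade}\\
\Supp\bar{\mu}\subset X^{\prime}\cap\{U=0\},\qquad
\Supp\bar{\nu}\subset Y^{\prime}\cap\{V=0\}.\label{out}
\end{gather}

\subsection{Concluding the proof.\label{step3}}

Set:
\[
\alpha=\gamma_{X\times Z_{0}}+\bar{\mu}\otimes\delta_{\varnothing_{d}},\qquad
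\beta=\gamma_{Y\times Z_{0}}+\bar{\nu}\otimes\delta_{\varnothing_{s}}.
\]
By (\ref{count2}) we have $\alpha_{X}=\mu$ and $\beta_{Y}=\nu$. On $Z_{0}$, both
$\alpha_{Z}$ and $\beta_{Z}$ are equal to $\gamma_{Z_{0}}$. So $(\alpha,\beta)$ is
an allocation. Next, set $p(\varnothing_{d})=p(\varnothing_{s})=0$ and:
\begin{equation}
p(z)=\max\Big\{a(z),\ \max_{x\in X^{\prime}}\,[u(x,z)-U(x)]\Big\}
\qquad\text{for }z\in Z_{0},\label{price}
\end{equation}
the second term being omitted if $X^{\prime}$ is empty. The function $p$ is
continuous, because $u$ and $v$ are uniformly continuous. Since $U\geq0$, we have
$a\leq p\leq\max\{a,b\}$ on $Z_{0}$, so $p$ is admissible.

We claim that:
\begin{equation}
\begin{aligned}
u(x,z)-p(z)&\leq U(x)&&\text{on }X^{\prime}\times Z,\\
p(z)-v(y,z)&\leq V(y)&&\text{on }Y^{\prime}\times Z.
\end{aligned}
\label{best}
\end{equation}
For $z\notin Z_{0}$, the left-hand sides are $0$ or $-1$, and the claim is clear.
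For $z\in Z_{0}$, the first inequality is contained in (\ref{price}). The second
holds because both terms in (\ref{price}) are at most $v(y,z)+V(y)$: the former
since $a(z)\leq v(y,z)$ and $V\geq0$, the latter by (\ref{stable}).

It follows that $z\in D(x)$ whenever the first line of (\ref{best}) is an
equality, and that $z\in S(y)$ whenever the second one is. If $(x,y,z)\in
\Supp\gamma$, the sum of the two lines is an equality by (\ref{trade}), so each
of them is. If $x\in\Supp\bar{\mu}$, the first line is an equality at
$z=\varnothing_{d}$, by (\ref{out}). If $y\in\Supp\bar{\nu}$, the second line is
an equality at $z=\varnothing_{s}$, for the same reason. Hence $\alpha$ is
carried by the graph of $D$ and $\beta$ by the graph of $S$. Theorem \ref{thE} is
proved.\ \rule{0.5em}{0.5em}

\section{Remaining proofs\label{remaining}}

The arguments of the next two subsections are essentially those of \cite{Ek}.

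\subsection{Proof of Theorems \ref{thP}, \ref{thU} and \ref{thW}}

Take any price system $p$ and any allocation $(\alpha,\beta)$. Since markets
clear and $p$ vanishes outside $Z_{0}$, we have $\int p\,d\alpha=\int p\,d\beta$.
Therefore:
\[
I(p)-J(\alpha,\beta)=\int(p^{\sharp}-u+p)\,d\alpha+\int(v-p-p^{\flat})\,d\beta.
\]
The integrands are non-negative, and vanish exactly on the graphs of $D$ and $S$.
So $J(\alpha,\beta)\leq I(p)$, and, for admissible $p$, equality holds if and only
if $(p,\alpha,\beta)$ is an equilibrium. This proves Theorem \ref{thW}.

By Theorem \ref{thE}, equality does occur. Let $W$ be the common value of $I$ and
$J$ at one equilibrium. Then $J\leq W\leq I$ for all allocations and price
systems, and $(p,\alpha,\beta)$ is an equilibrium if and only if $p$ is
admissible, $I(p)\leq W$ and $J(\alpha,\beta)\geq W$. These conditions bear
separately on the price and on the allocation, which proves Theorem \ref{thU}.

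As functions of $p$, the maximum $p^{\sharp}(x)$ is convex and the minimum
$p^{\flat}(y)$ is concave. So $I$ is convex, and so is the set of admissible $p$
with $I(p)\leq W$. If $p^{\sharp\sharp}\leq q\leq p^{\flat\flat}$, then
$u(x,z)-q(z)\leq p^{\sharp}(x)$ and $v(y,z)-q(z)\geq p^{\flat}(y)$ for all
$x,y,z$, whence $I(q)\leq I(p)$. Finally, we always have $p^{\sharp\sharp}\leq
p\leq p^{\flat\flat}$. The first inequality is an equality on every $D(x)$, hence
$\alpha_{Z}$-almost everywhere in equilibrium. The second is an equality on every
$S(y)$, hence $\beta_{Z}$-almost everywhere. This proves Theorem \ref{thP}.

\subsection{Proof of Theorem \ref{thS}}

Let $p$ be an equilibrium price. The function $\varphi(x)=\max_{z\in Z_{0}
}\{u(x,z)-p(z)\}$ is defined and locally Lipschitz on a neighbourhood of $X$. By
Rademacher's theorem, locally Lipschitz functions are differentiable outside a
Lebesgue-null set, so $\varphi$ is differentiable at $\mu$-almost every $x$. At
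such a point, take $z\in D(x)\cap Z_{0}$. Then $\varphi-u(\cdot,z)$ is minimal at
$x$, so that $D_{x}u(x,z)=D_{x}\varphi(x)$. By injectivity, at most one $z$
satisfies this equation. Producers are treated in the same way.

\subsection{Proof of Theorem \ref{thN}}

The function $B$ is continuous, since the sets $\{B(x,z,r)<t\}=\{\hat
{u}(x,z,t)<r\}$ and $\{B(x,z,r)>t\}=\{\hat{u}(x,z,t)>r\}$ are open for each $t$.
So is $A$. We repeat Appendix \ref{existence}, with $B(x,z,U(x))$ in place of
$u(x,z)-U(x)$ and $A(y,z,V(y))$ in place of $v(y,z)+V(y)$. The only new point is
that $\Phi$ and $\Psi$ become implicit. For a Borel function $V\geq0$, let
$\Phi V(x)$ be the root $r$ of:
\[
F(x,r):=e^{-nr}+\iint e^{n[B(x,z,r)-A(y,z,V(y))]}\,d\nu(y)\,d\lambda(z)=1.
\]
We check that this root exists, and that substitutes for (\ref{bounds}) hold.

The function $F$ is continuous and strictly decreasing in $r$, and $F(x,0)\geq1$.
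Take $c\geq0$ such that $e^{-1}+\nu(Y)e^{-c}\leq1$. The open sets $\{B(x,z,R)<
A(y,z,0)-c\}$ increase with $R$ and cover $X\times Y\times Z_{0}$, so one of them,
with $R\geq1$, is the whole space. Then $F(x,R)\leq1$. Hence $\Phi V$ is well
defined, and $0\leq\Phi V\leq R$ for all $n$ and $V$. Increasing $V$ decreases $F$,
so $\Phi$ reverses order.

Given $\varepsilon>0$, the function $B(x,z,r)-B(x,z,r+\varepsilon)$ has a positive
minimum on $X\times Z_{0}\times[0,R]$. By uniform continuity, there is an $\eta>0$
such that $B(x^{\prime},z,r+\varepsilon)\leq B(x,z,r)$ for all $z\in Z_{0}$ and
$r\in[0,R]$, whenever $x^{\prime}$ is within $\eta$ of $x$. Then $F(x^{\prime
},r+\varepsilon)\leq F(x,r)$, and so $\Phi V(x^{\prime})\leq\Phi V(x)+\varepsilon$.
This is equicontinuity, uniformly in $n$ and $V$. The map $\Psi$ is defined and
handled symmetrically, with $(-A,-B)$ in the role of $(B,A)$.

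The iteration of section \ref{step1} is therefore monotone and bounded. Dominated
convergence in the equations defining $\Phi$ and $\Psi$ yields (\ref{system}), with
$h_{n}=A(y,z,V_{n}(y))-B(x,z,U_{n}(x))$. Section \ref{step2} applies as it stands,
with $h=A(y,z,V(y))-B(x,z,U(x))$. The price
\[
p(z)=\max\Big\{a(z),\ \max_{x\in X^{\prime}}B(x,z,U(x))\Big\}
\]
is continuous, and it is admissible because $B(x,z,U(x))\leq b(z)$. It satisfies
$p(z)\geq B(x,z,U(x))$ for $x\in X^{\prime}$, and $p(z)\leq A(y,z,V(y))$ for $y\in
Y^{\prime}$. These inequalities mean that $\hat{u}(x,z,p(z))\leq U(x)$ and
$\pi(y,z,p(z))\leq V(y)$, and both are equalities on $\Supp\gamma$. They replace
(\ref{best}), and we conclude as in section \ref{step3}.

\end{document}
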